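# A factor-two law for communication-free phase-balancing of single-phase grid-forming converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-phase grid-forming converters can form a three-phase system without communicating. We determine what this costs and how much communication removes the cost. We consider quasi-steady-state networks of lossy lines and transformers without shunts, converters at arbitrary locations, and all controls whose linearization has a unique steady state. Linearizing at zero power flow, we prove that, without communication or a shared clock, some load is served with at least twice the minimum converter conduction loss. If the network admits $d$ independent zero-current voltage patterns, this factor persists with $d-2$ broadcast signals. With $d-1$ signals and sufficiently large voltage droop, an explicit, exponentially stable control attains the worst-case performance of centralized dispatch. For common three-phase networks $d=2$, and one voltage magnitude suffices as the signal. If $d=2$, ratings are phase-balanced, and only a share $\rho$ of the rating can communicate, the optimal factor is exactly $2/(1+\rho)$. Finally, for a single three-phase bus, a degree argument extends the law to the nonlinear ac model and to all continuous control characteristics with unique steady states, with a sharp constant for arbitrary ratings.

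## I. Introduction

A growing share of generation and storage is attached to distribution feeders through single-phase converters. With grid-forming control, these devices could sustain a feeder, or a larger system, in the absence of three-phase sources. To do so, they must establish a three-phase voltage and share unbalanced load, although each of them measures only one phase.

Lu et al. [2] showed that three delta-connected droop-controlled converters balance spontaneously. Nudehi and Groß [1] gave topological conditions for small-signal self-balancing in lossless networks with standard transformers. They also introduced a phase-balancing feedback for converters at a common bus. That feedback was developed further in [3], and the phase differences of three delta-connected units are regulated in [4]. Feedback between converters at different buses, its communication requirements, and lossy lines are left open in [1].

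Stability alone cannot settle the communication requirements, because self-balancing needs no communication. The question is what communication achieves that no local design can. For active power in balanced networks, droop control already reaches the optimal dispatch, since frequency acts as a common price [6]. We show that single-phase converters in a three-phase network behave differently.

Our main contribution consists of three results for the network linearized at zero power flow and controls with a unique steady state.

1. Every communication-free control at least doubles the conduction loss for some load, in every network with $d\ge2$ zero-current voltage patterns.
2. The least number of broadcast signals that lowers the factor below two is exactly $d-1$. The same number lowers it to one if the voltage droop is sufficiently large. For $d=2$, this gives a phase-balancing feedback for dispersed converters that uses one voltage magnitude and no synchronized measurements.
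3. For $d=2$ and phase-balanced ratings, unlimited communication for a share $\rho$ of the rating gives the optimal factor $2/(1+\rho)$. For $\rho=0$, standard droop control approaches the optimum.

A small-signal bound leaves open whether deadbands or other nonsmooth characteristics do better. For a single three-phase bus we prove that they do not, as long as steady states are unique.

The closest earlier observation concerns Steinmetz compensation, which balances loads by reactive power alone [9]. In delta-connected compensators it requires a zero-sequence current as large as the negative-sequence current [10]. There, the cause is the lack of an active power source. We show that lack of information imposes the same worst-case penalty on converters that can supply active power, whatever their control.

Other limits of local control are known for reactive power sharing [7] and voltage regulation [8]. Those arise from line voltage drops, whereas ours persists as impedances vanish. Counting real-valued signals follows the theory of message spaces [11]. Our degree argument is related to the invariant of three plane curves without triple points in [12].

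Section II motivates the problem. Sections III and IV introduce the network and the controls. Section V proves the main result, and Section VI treats nonlinear controls. Section VII gives an analytic case study, and Section VIII concludes.

### Mathematical notation

The imaginary unit is $j$, $\bar x$ is the entrywise conjugate of $x$, $x^{\mathsf H}$ its conjugate transpose, and $\mathbb 1$ the vector of ones. There are $N$ converters with ratings $r_k>0$ and $\sum_k r_k=1$. We regard $\mathbb C^N$ as a real inner product space with

$$\langle x,x'\rangle=\operatorname{Re}\sum\nolimits_k r_k\bar x_kx'_k,\qquad \|x\|^2=\langle x,x\rangle .$$

All dimensions are real dimensions.

## II. Motivation and problem setup

### A. Information available to a converter

In steady state, a single-phase converter observes its own power, its voltage magnitude, and the frequency. Without a time reference it cannot observe its phase angle. Frequency is the same for all converters. At a given frequency, each converter therefore has only one real degree of freedom with which to set a complex current.

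In a single-phase network this suffices, because the aggregate load is one complex number and frequency supplies the missing coordinate. In a three-phase network the aggregate load has a positive-sequence and a negative-sequence component, but there is still only one frequency.

### B. Control objectives

The converters should reach a unique synchronous steady state for every small load change, and serve the load with as little current as possible. We measure current by the conduction loss of the converters. The lower bounds place no limit on voltage deviations, so they cannot be avoided by accepting more voltage unbalance.

## III. Power network model

### A. Branches and Kron reduction

Let $U$ be the vector of conductor voltage phasors. Branch $e$ has voltage drop $B_e^{\mathsf T}U$ and impedance $R_e+jX_e$. The matrix $B_e$ is real, and $R_e\succeq0$ and $X_e\succ0$ are real and symmetric. This covers untransposed lines with mutual coupling and neutral wires. It also covers transformer banks, where the drop is the primary winding voltage minus the turns ratio times the secondary winding voltage. Shunts are neglected.

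The converter terminal voltages are $V=C^{\mathsf T}U\in\mathbb C^N$, where $C$ is real and has full column rank. Converters may be connected line-to-neutral or line-to-line. Their coupling impedances can be included as branches to ensure the rank condition. The converter currents $I$ satisfy

$$CI=Y_{\rm bus}U,\qquad Y_{\rm bus}=\sum\nolimits_eB_e(R_e+jX_e)^{-1}B_e^{\mathsf T}.$$

Let $B=[B_1\ B_2\ \cdots]$. The *zero-current voltage patterns* form the space

$$\mathcal K=C^{\mathsf T}\ker B^{\mathsf T}\subseteq\mathbb R^N,\qquad d=\dim\mathcal K,$$

and we write $\mathcal K_{\mathbb C}=\mathcal K+j\mathcal K$. We assume $1\le d<N$.

The number $d$ depends on the wiring and turns ratios, and not on impedances. For a connected single-phase network, $d=1$. We have $d=2$ when exactly the positive and negative sequence can be present without current. An example is a feeder on the grounded-wye side of a wye–delta transformer, with converters on all phases. An islanded four-wire feeder with line-to-neutral converters on all phases and no such transformer has $d=3$.

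The following lemma is a version of Kron reduction [13] for this model.

**Lemma 1 (Reduced network).** *The terminal voltages determine the currents through a linear map $I=YV$. For all $V\in\mathbb C^N$ and $V'\in\mathcal K_{\mathbb C}$,*

$$YV'=0,\qquad V'^{\mathsf H}YV=0,\qquad \operatorname{Re}(jV^{\mathsf H}YV)\ge0 .$$

*The inequality is strict unless $V\in\mathcal K_{\mathbb C}$.*

*Proof.* In terms of the branch currents $i_e$,

$$\operatorname{Re}(jU^{\mathsf H}Y_{\rm bus}U)=\sum\nolimits_e i_e^{\mathsf H}X_ei_e,$$

which is positive unless $B^{\mathsf T}U=0$. The form $u^{\mathsf H}Y_{\rm bus}U$ vanishes if either argument lies in $\ker B^{\mathsf T}$. It is therefore well defined and nondegenerate on $\ker C^{\mathsf T}/(\ker C^{\mathsf T}\cap\ker B^{\mathsf T})$.

Hence, given $V$, there is $U$ with $C^{\mathsf T}U=V$ and $u^{\mathsf H}Y_{\rm bus}U=0$ for all $u\in\ker C^{\mathsf T}$, and $B^{\mathsf T}U$ is unique. Thus $Y_{\rm bus}U=CI$ for a unique $I$. If $V\in\mathcal K_{\mathbb C}$, we can take $U\in\ker B^{\mathsf T}$, so $I=0$. The other claims follow from $(C^{\mathsf T}U')^{\mathsf H}I=U'^{\mathsf H}Y_{\rm bus}U$, with $U'\in\ker B^{\mathsf T}$ and with $U'=U$. ∎

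### B. Linearized power flow

Fix an operating point $V^\star$ with nonzero entries and let $D=\operatorname{diag}(V^\star)$. Write $\xi_k=v_k+j\theta_k$ for the relative magnitude deviation and the angle deviation of terminal $k$. Write $s_k=Q_k+jP_k$ for the power deviation of converter $k$, in per unit of its rating. Define $w_k$ likewise for the load at its terminal. Linearizing $j\bar V_kI_k/r_k$ gives

$$s-w=L\xi+\Lambda\bar\xi,\qquad L=j\operatorname{diag}(r)^{-1}D^{\mathsf H}YD. \tag{1}$$

Here $\Lambda=\operatorname{diag}(L\mathbb 1)$ contains the nominal net injections. Equation (1) is unchanged by a common phase shift $\xi\mapsto\xi+j\alpha\mathbb 1$, $\alpha\in\mathbb R$.

Let $\mathcal O=D^{-1}\mathcal K_{\mathbb C}$. This subspace has dimension $2d$ and is invariant under multiplication by $j$. We write $x=x_\parallel+x_\perp$ with $x_\parallel\in\mathcal O$ and $x_\perp\perp\mathcal O$. By Lemma 1, there is $\lambda>0$ such that

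$$L\mathcal O=\{0\},\qquad (L\xi)_\parallel=0,\qquad \langle\xi,L\xi\rangle\ge\lambda\|\xi_\perp\|^2 . \tag{2}$$

The number $1/\lambda$ measures the network impedance. As in [1], we mostly use the following operating point.

**Assumption 1 (Zero power flow).** *$V^\star\in\mathcal K_{\mathbb C}$ and $V_k^\star=e^{j\varphi_k}$ for all $k$.*

Under Assumption 1, $\Lambda=0$ and $\mathbb 1\in\mathcal O$. Loads at other buses are then equivalent to terminal loads by Kron reduction. For equal per-unit converter resistances, $\|s\|^2$ is proportional to the conduction loss.

By (2), equation (1) can then be solved for $\xi$ if and only if $s_\parallel=w_\parallel$. Hence **the minimum loss for the load $w$ is $\|w_\parallel\|^2$**, and $s_\perp$ is a circulating current that serves no load.

## IV. Grid-forming power converter control

### A. Information structure

We split the converters into *local* converters $\mathcal N_{\rm loc}$ and *informed* converters $\mathcal N_{\rm inf}$. A coordinator may use every variable in the system, including the loads. It controls the informed converters directly and broadcasts $y\in\mathbb R^{n_y}$ to the others. Terminals of three-phase converters, and converters with a shared clock, count as informed. A control is *communication-free* if $\mathcal N_{\rm inf}=\emptyset$ and $n_y=0$.

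A local converter is a time-invariant system with state $x_k\in\mathbb R^{\nu_k}$, expressed in the frame of its own terminal voltage. It has $\nu_k$ state equations and two equations that set its terminal behavior. These may involve $\dot\theta_k$, but not $\theta_k$. In a synchronous steady state, $\dot\theta=\omega\mathbb 1$ and all other variables are constant. The linearized equations then read

$$M_k(x_k,s_k,v_k,\omega,y)=0\in\mathbb R^{\nu_k+2},\qquad k\in\mathcal N_{\rm loc}, \tag{3}$$

with $M_k$ real-linear. This includes phasor models of droop control, virtual oscillators, virtual impedances, integral control, and grid-following control. Each $M_k$ may be designed separately, with full knowledge of the network.

The coordinator and the informed converters have a joint state $x_0\in\mathbb R^{\nu_0}$. They contribute $\nu_0+n_y+2|\mathcal N_{\rm inf}|$ real-linear steady-state equations. These are arbitrary except for invariance under a common phase shift.

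**Definition 1 (Admissible control and loss factor).** *A control is admissible if its steady-state equations and (1) have, for every $w$, a solution that is unique up to a common phase shift. Its loss factor is*

$$\Gamma=\sup\nolimits_{w\ne0}\|s\|^2/\|w\|^2 .$$

Modulo the phase shift, the steady-state system is square, so admissibility means that it is nonsingular. Every exponentially stable closed loop is admissible. Under Assumption 1, we always have $\Gamma\ge1$, and the centralized dispatch $s=w_\parallel$ gives $\Gamma=1$.

The *informed share* is

$$\rho=\max\Big\{\sum\nolimits_{k\in\mathcal N_{\rm inf}}r_k|o_k|^2:\ o\in\mathcal O,\ \|o\|=1\Big\}.$$

### B. Droop control with phase-balancing feedback

Under Assumption 1, we will match the lower bounds with controls of the form

$$\dot\xi=-m\big(s+g(v+j\hat\theta)\big),\qquad m,g>0. \tag{4}$$

For $\hat\theta=0$, this is standard droop control [5], normalized as in [1]. Its frequency droop is $m$, its voltage droop is $1/g$, and its voltage time constant is $1/(mg)$. We use two choices of $\hat\theta\in\mathbb R^N$.

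*1) Feedback among informed converters.* Let $\theta_{\rm inf}$ be the rating-weighted mean of $\theta$ over $\mathcal N_{\rm inf}$, and set

$$\hat\theta_k=\theta_k-\theta_{\rm inf}\quad(k\in\mathcal N_{\rm inf}),\qquad \hat\theta_k=0\quad(k\in\mathcal N_{\rm loc}). \tag{5}$$

This is the angle part of the feedback in [1], applied across buses. The map

$$\Pi\xi=v+j\hat\theta+j\Big(\sum\nolimits_kr_k\theta_k\Big)\mathbb 1$$

is a sum of three orthogonal projections with mutually orthogonal ranges. It is therefore an orthogonal projection, and $\Pi(j\mathbb 1)=j\mathbb 1$.

*2) Broadcast feedback.* Choose the time origin so that $\cos\varphi_k\ne0$ for all $k$. Complete the vector $\cos\varphi\in\mathcal K$ to a basis $\cos\varphi,q_1,\dots,q_{d-1}$ of $\mathcal K$. For $\xi\in\mathcal O$ we have $\operatorname{Im}(D\xi)\in\mathcal K$. Hence there are unique coefficients $\theta_0(\xi)$ and $y_i(\xi)$ with

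$$v_k\sin\varphi_k+\theta_k\cos\varphi_k=\theta_0\cos\varphi_k+\sum\nolimits_iy_iq_{i,k}\quad\text{for all }k. \tag{6}$$

The coordinator broadcasts $y=H\xi$, where $H:\mathbb C^N\to\mathbb R^{d-1}$ is any real-linear measurement that agrees with $(y_i)$ on $\mathcal O$. Every converter is local and uses

$$\hat\theta_k=\Big(\sum\nolimits_iy_iq_{i,k}-v_k\sin\varphi_k\Big)\Big/\cos\varphi_k . \tag{7}$$

By (6), $\hat\theta=\theta-\theta_0\mathbb 1$ on $\mathcal O$. Thus the estimation error

$$E\xi=j\big(\hat\theta-\theta+\theta_0(\xi_\parallel)\mathbb 1\big)$$

satisfies $E\xi=E\xi_\perp$.

In a three-phase network with $d=2$ we can take $q_1=\sin\varphi$, and (7) becomes

$$\hat\theta_k=(y-v_k)\tan\varphi_k. \tag{8}$$

Equation (6) also holds for any other network voltage that is determined by $V$. For a voltage with nominal angle $\pi/2$ it reads $v=y$. The signal $y$ can therefore be the magnitude deviation of one voltage whose nominal phasor is not parallel to that of any converter. A meter at a three-phase bus can always form such a voltage from two line-to-line measurements.

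## V. Loss bounds and communication requirements

We first prove a lower bound for all admissible controls and then analyze (4). Combining the two gives the main result.

### A. Preliminary results

**Lemma 2 (Attainable injections).** *For every admissible control there are unit complex numbers $\beta_k$, $k\in\mathcal N_{\rm loc}$, with the following property. Let*

$$\mathcal S=\{x\in\mathbb C^N:\ x_k\in\beta_k\mathbb R\text{ for all }k\in\mathcal N_{\rm loc}\}.$$

*There is a subspace $\mathcal Y\perp\mathcal S$ with $\dim\mathcal Y\le n_y+1$ such that $s\in\mathcal S\oplus\mathcal Y$ in every steady state.*

*Proof.* The equations (3) are rows of a nonsingular matrix and are therefore independent. Their solution space $\mathcal W$, in the variables $(x_k,s_k,v_k)_{k\in\mathcal N_{\rm loc}}$, $\omega$, and $y$, has dimension $|\mathcal N_{\rm loc}|+n_y+1$.

For $\omega=0$ and $y=0$, converter $k$ has $\nu_k+2$ equations in $\nu_k+3$ unknowns. Pick a nonzero solution, and choose $\beta_k$ so that its component $s_k$ lies in $\beta_k\mathbb R$. Extended by zero, these solutions are $|\mathcal N_{\rm loc}|$ independent elements of $\mathcal W$.

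Complete them to a basis with $n_y+1$ further vectors. Extend the $s$-components of these vectors by zero on $\mathcal N_{\rm inf}$, project them onto $\mathcal S^\perp$, and let $\mathcal Y$ be their span. ∎

The next result does not require Assumption 1.

**Theorem 1 (Lower bound).** *Consider any operating point and any admissible control with $n_y\le d-2$. There is a subspace $\mathcal O_0\subseteq\mathcal O$ of dimension at least $d-1-n_y$ such that every load with $w_\parallel\in\mathcal O_0$ satisfies*

$$\sqrt{\tfrac{1+\rho}{2}}\;\|s\|+\|\Lambda\bar\xi\|\ \ge\ \|w_\parallel\| . \tag{9}$$

*Under Assumption 1, these loads incur at least $2/(1+\rho)$ times their minimum loss, and $\Gamma\ge2/(1+\rho)$.*

*Proof.* Let $\Pi_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$. The identity $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}(z^2)$ gives, for $o\in\mathcal O$,

$$2\|\Pi_{\mathcal S}o\|^2=\|o\|^2+\sum_{k\in\mathcal N_{\rm inf}}r_k|o_k|^2+a(o),\qquad a(o)=\operatorname{Re}\sum_{k\in\mathcal N_{\rm loc}}r_k\bar\beta_k^2o_k^2 .$$

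The real quadratic form $a$ satisfies $a(jo)=-a(o)$. It thus has equally many positive and negative eigenvalues on $\mathcal O$, and is nonpositive on a subspace of dimension at least $d$.

Let $\mathcal O_0$ be the intersection of that subspace with $\mathcal Y^\perp$. Then $\dim\mathcal O_0\ge d-1-n_y$. For $o\in\mathcal O_0$, Lemma 2 gives

$$\langle o,s\rangle=\langle\Pi_{\mathcal S}o,s\rangle\le\sqrt{\tfrac{1+\rho}2}\,\|o\|\,\|s\| .$$

If $w_\parallel=o$, then (1) and (2) give $\langle o,s\rangle=\|o\|^2+\langle o,\Lambda\bar\xi\rangle$. This proves (9). For the last claim, set $\Lambda=0$ and take $w=o\ne0$. ∎

We now turn to (4). Stability is always understood modulo a common phase shift.

**Lemma 3 (Closed loop).** *Let Assumption 1 hold. Set $G=\Pi$ for (5) and $G=\mathrm{Id}+E$ for (7). Suppose that $\langle\eta,(L+gG)\eta\rangle>0$ for all $\eta\ne0$. Then (4) is admissible and exponentially stable. Up to a phase shift, its steady state is*

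$$\xi=\eta=-(L+gG)^{-1}w,\qquad s=-gG\eta .$$

*Proof.* The system $\dot\eta=-m((L+gG)\eta+w)$ is exponentially stable, with the squared distance to its equilibrium as a Lyapunov function. Its vector field differs from that of (1), (4) by a real multiple of $j\mathbb 1$. Both linear parts leave $\mathbb Rj\mathbb 1$ invariant, so the two systems coincide on $\mathbb C^N/\mathbb Rj\mathbb 1$. Equilibria on this quotient are exactly the synchronous steady states. Finally, $s=w+L\eta=-gG\eta$. ∎

**Lemma 4 (Droop control without broadcast).** *Let Assumption 1 hold, and suppose that*

$$\mu=\min\{\|\Pi o\|^2:\ o\in\mathcal O,\ \|o\|=1\}>0 .$$

*Then (4), (5) is admissible and exponentially stable for all $m,g>0$, and*

$$\|s\|^2\le\frac1\mu\Big(\|w_\parallel\|^2+\frac{g^2}{\lambda^2}\|w\|^2\Big). \tag{10}$$

*Proof.* We have $\langle\eta,(L+g\Pi)\eta\rangle\ge\lambda\|\eta_\perp\|^2+g\|\Pi\eta\|^2$. This is positive for $\eta\ne0$ because $\mu>0$, so Lemma 3 applies.

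The map $Ao=(\Pi o)_\parallel$ is symmetric on $\mathcal O$, with eigenvalues at least $\mu$. Put $s^0=\Pi A^{-1}w_\parallel$. Then $s^0_\parallel=w_\parallel$ and

$$\|s^0\|^2=\langle w_\parallel,A^{-1}w_\parallel\rangle\le\|w_\parallel\|^2/\mu .$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|w-s^0\|\le\|w_\perp\|+\sqrt{1/\mu-1}\,\|w_\parallel\|\le\|w\|/\sqrt\mu .$$

The difference $e=s-s^0$ lies in the range of $\Pi$ and in $\mathcal O^\perp$, so $e\perp s^0$. Let $Z$ be the inverse of $L$ on $\mathcal O^\perp$. By (2), $\|Z\|\le1/\lambda$ and $\langle e,Ze\rangle\ge0$. Since $\eta_\perp=Z(e+s^0-w)$,

$$\|e\|^2=\langle e,s\rangle=-g\langle e,\eta_\perp\rangle\le g\langle e,Z(w-s^0)\rangle\le\frac{g}{\lambda\sqrt\mu}\|e\|\,\|w\| .$$

Substituting into $\|s\|^2=\|s^0\|^2+\|e\|^2$ proves (10). ∎

**Lemma 5 (Broadcast feedback).** *Let Assumption 1 hold, let $2g(1+\|E\|)^2\le\lambda$, and put $\varepsilon=2g(1+\|E\|)/\lambda\le1$. Then (4), (7) is admissible and exponentially stable for all $m>0$, and*

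$$\|s\|^2\le\|w_\parallel\|^2+\varepsilon^2\|w_\perp\|^2 . \tag{11}$$

*Proof.* Since $E\eta=E\eta_\perp$,

$$\langle\eta,(L+gG)\eta\rangle\ge\lambda\|\eta_\perp\|^2+g\|\eta\|^2-g\|E\|\,\|\eta\|\,\|\eta_\perp\| .$$

This is positive for $\eta\ne0$ because $g\|E\|^2<4\lambda$. Lemma 3 gives $s_\perp=-g(\eta_\perp+(E\eta_\perp)_\perp)$. Moreover, $L\eta_\perp=s_\perp-w_\perp$ implies $\lambda\|\eta_\perp\|\le\|s_\perp\|+\|w_\perp\|$. Therefore

$$\|s_\perp\|\le\tfrac\varepsilon2\big(\|s_\perp\|+\|w_\perp\|\big).$$

As $\varepsilon\le1$, this yields $\|s_\perp\|\le\varepsilon\|w_\perp\|$. Together with $s_\parallel=w_\parallel$, we obtain (11). ∎

### B. Main result

Let $\zeta_k=e^{-2j\varphi_k}$. We call a set of converters *phase-balanced* if $\sum r_k\zeta_k=\sum r_k\zeta_k^2=0$ over that set. This holds if the set splits into groups, each having equal total rating on three nominal phases that are $120^\circ$ apart. The locations of the converters play no role.

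**Theorem 2 (Exact communication requirements).** *Let Assumption 1 hold.*

1. *Let all converters be local, with arbitrary ratings. Every admissible control with $n_y\le d-2$ has $\Gamma\ge2$. For $n_y=d-1$, there is an exponentially stable control with $\Gamma=1$.*
2. *Let $d=2$ and $n_y=0$, and let $\mathcal N_{\rm loc}$ and $\mathcal N_{\rm inf}$ be phase-balanced. Then $\rho=\sum_{k\in\mathcal N_{\rm inf}}r_k$, and the infimum over all admissible controls is*

$$\inf\Gamma=\frac{2}{1+\rho}.$$

*In case 2, the exponentially stable control (4), (5) is within the factor $1+g^2/\lambda^2$ of this infimum.*

*Proof.* Item 1 follows from Theorem 1 with $\rho=0$ and from Lemma 5.

For item 2, $\mathcal K_{\mathbb C}$ contains $V^\star$ and its conjugate, so $\mathcal O$ contains $\mathbb 1$ and $\zeta$. Phase balance makes $\mathbb 1,j\mathbb 1,\zeta,j\zeta$ orthonormal, so they form a basis of $\mathcal O$. For $o=o_+\mathbb 1+o_-\zeta$ with $o_\pm\in\mathbb C$, we obtain

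$$\sum_{k\in\mathcal N_{\rm inf}}r_k|o_k|^2=\Big(\sum_{k\in\mathcal N_{\rm inf}}r_k\Big)\big(|o_+|^2+|o_-|^2\big),$$

which identifies $\rho$. The three terms of $\Pi o$ have squared norms

$$(\operatorname{Re}o_+)^2+\tfrac12|o_-|^2,\qquad \tfrac\rho2|o_-|^2,\qquad(\operatorname{Im}o_+)^2 .$$

Hence $\|\Pi o\|^2=|o_+|^2+\frac{1+\rho}2|o_-|^2$ and $\mu=(1+\rho)/2$. Theorem 1 and Lemma 4 complete the proof. ∎

### C. Interpretation of the bounds

*1) Self-balancing without communication.* Under Assumption 1, a load $w\in\mathcal O_0$ is served optimally if each converter supplies its own terminal, with no network flow. Any admissible communication-free control instead produces $\|s-w\|\ge\|w\|$. Counting network losses therefore cannot reduce the gap.

*2) Communication among some converters.* One three-phase converter, or one bus with balancing feedback, can suffice for stability [1]. Its effect on $\Gamma$ is small unless its rating is large.

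For example, take $d=2$ and $N$ equally rated converters that together are phase-balanced. Then $|o_k|^2\le2\|o\|^2$ on $\mathcal O$. Since $n_L$ point-to-point links reach at most $2n_L$ converters, Theorem 1 gives

$$\Gamma\ge\frac{2}{1+4n_L/N}.$$

A fixed improvement thus needs a number of links proportional to $N$, whereas one broadcast signal removes the whole gap.

*3) Gains and operating points.* The upper bounds are tight when the voltage droop $1/g$ is large compared with the network impedance $1/\lambda$. The same requirement is familiar from reactive power sharing [7], and it may conflict with voltage limits on weak feeders. The lower bounds hold for all gains. At a loaded operating point, (9) shows that the bound can weaken only by the product of the nominal net injections and the voltage deviations.

## VI. Nonlinear and nonsmooth controls

Lemma 2 relies on linearization. We now remove differentiability and linearization for a single three-phase bus.

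### A. Steady-state model

Consider three converters $k\in\{a,b,c\}$, connected in delta or line-to-neutral at an ideal grounded-wye–delta transformer. With load currents $J_k$, Kirchhoff's laws are

$$V_a+V_b+V_c=0,\qquad I_a-J_a=I_b-J_b=I_c-J_c .$$

Let $\ell_k$ be proportional to $1/r_k$, with $\sum_k\ell_k=1$ and $\ell_{\max}=\max_k\ell_k$. For $I\neq0$ define

$$\|I\|_\ell^2=\sum\nolimits_k\ell_k|I_k|^2,\qquad I_0=\sum\nolimits_k\ell_kI_k,\qquad\chi(I)=|I_0|/\|I\|_\ell\le1 .$$

The loss is proportional to $\|I\|_\ell^2$. The currents with least loss for the same load are $I-I_0\mathbb 1$. Hence the *loss ratio* is $1/(1-\chi(I)^2)$.

The characteristic of converter $k$ is a continuous map $(\omega,t_k)\mapsto(|V_k|,\iota_k)$. Here $\iota_k$ is the current phasor relative to the converter's own voltage, and $t_k$ is a real local variable. For example, $t_k$ is the voltage magnitude deviation for a droop curve with deadband, and the reactive power for integral voltage control.

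Let $p=(\omega,t_a,t_b,t_c)$ range over a compact box $\mathcal B=\Omega\times T_a\times T_b\times T_c$ with $0$ in its interior. We assume that $p=0$ is the balanced no-load state, with $|V_k|=1$ and $\iota_k=0$. We also assume that the magnitudes satisfy the strict triangle inequality on $\mathcal B$.

Keeping the nominal phase order and using $V_a$ as reference, the magnitudes determine continuous angles $\varphi_k+\delta_k(p)$ with $\delta_k(0)=0$. Thus

$$I_k(p)=e^{j\delta_k(p)}f_k(\omega,t_k),\qquad f_k=e^{j\varphi_k}\iota_k .$$

Let $\delta=\max_{k,\,p\in\mathcal B}|\delta_k(p)|$, which is zero if the voltages stay balanced. The point $p$ is a steady state for the load $J$ exactly when

$$\Phi(p):=(I_a-I_c,\ I_b-I_c)=(J_a-J_c,\ J_b-J_c).$$

**Assumption 2 (Unique steady state).** *$\Phi$ is injective on $\mathcal B$.*

By invariance of domain, this holds on a small box whenever a steady state can be selected continuously for all small values of $(J_a-J_c,J_b-J_c)$, with $p=0$ at no load.

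### B. Preliminary results

We use the standard properties of the Brouwer degree: homotopy invariance, excision, additivity, and the formula for Cartesian products. We also use that a continuous injective map from an open subset of $\mathbb R^4$ to $\mathbb R^4$ has local degree $\pm1$ at every point [14].

In this subsection, $\ell_{\max}<1/2$ and $(k,l,n)$ is any ordering of the phases. Put $\kappa_k=\sqrt{\ell_k(1-2\ell_k)}$. The numbers $\ell_a,\ell_b,\ell_c$ are the sides of a triangle. Let $A_n$ be its angle opposite $\ell_n$, and set $\alpha_{kl}=(\pi-A_n)/2$. The half-angle formula gives

$$\cos\alpha_{kl}=\frac{\kappa_k\kappa_l}{2\ell_k\ell_l},\qquad\alpha_{ab}+\alpha_{bc}+\alpha_{ca}=\pi . \tag{12}$$

If $I_n=0$ and the angle between $I_k$ and $I_l$ is $\alpha\in[0,\pi]$, then

$$2|I_0|^2-\|I\|_\ell^2=4\ell_k\ell_l|I_k||I_l|\cos\alpha-\kappa_k^2|I_k|^2-\kappa_l^2|I_l|^2 . \tag{13}$$

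Consequently,

$$I_n=0,\quad\kappa_k|I_k|=\kappa_l|I_l|>0,\quad\alpha\le\alpha_{kl}\quad\Longrightarrow\quad\chi(I)^2\ge\tfrac12 . \tag{14}$$

Let $\mathcal D$ be the set of triples that, for some ordering and some $z\ne0$, have one of the following forms:

- $(I_k,I_l,I_n)=(z,z,\tau z)$ with $\tau\in[0,1]$;
- $(I_k,I_l,I_n)=(z,\tau z,0)$ with $\tau$ between $1$ and $\kappa_k/\kappa_l$.

For the first form,

$$\chi^2=\frac{(1-\ell_n+\ell_n\tau)^2}{1-\ell_n+\ell_n\tau^2}\ge1-\ell_n .$$

For the second form, (13) is concave in $\tau$. It is nonnegative at $\tau=1$ by the first form, and at $\tau=\kappa_k/\kappa_l$ by (14). Hence $\chi^2\ge1/2$ on $\mathcal D$. For equal ratings the second form is contained in the first, so $\chi^2\ge2/3$ on $\mathcal D$.

The next lemma shows that avoiding $\mathcal D$ forces the three curves $f_k(0,\cdot)$ to cross each other.

**Lemma 6 (Crossing characteristics).** *Suppose that $\Phi_0=(f_a-f_c,f_b-f_c)$ vanishes only at $p=0$ and has nonzero degree on $\mathcal B$. Suppose also that $f(\mathcal B)\cap\mathcal D=\emptyset$. Let $\gamma>0$ be a value that each function $\kappa_k|f_k(0,\cdot)|$ attains on both sides of $0$. Then there are $p\in\mathcal B$ and an ordering of the phases with*

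$$\kappa_k|f_k|=\kappa_l|f_l|=\gamma,\qquad f_n=0,\qquad\chi(f(p))^2\ge\tfrac12 .$$

*Proof.* *Step 1: Decoupling one phase.* Fix an ordering. For $\tau\in[0,1]$, consider the map $(f_k-f_l,\ f_n-\tau f_l)$. At a zero of this map, $f$ belongs to $\mathcal D$ or vanishes. Thus its only zero is $p=0$. For $\tau=1$, the map is $\Phi_0$ followed by a linear isomorphism. Hence

$$\Psi=(f_k-f_l,\ f_n)$$

vanishes only at $0$ and has nonzero degree.

*Step 2: Each pair has a nonzero intersection number.* On $T_k\times T_l$, define

$$h_\omega(t_k,t_l)=f_k(\omega,t_k)-f_l(\omega,t_l).$$

Setting $\omega=t_n=0$ in $\Psi$ shows that $h_0$ vanishes only at the origin. Shrink $\Omega$ so that no $h_\omega$ vanishes on the boundary of $T_k\times T_l$. This leaves the degree of $\Psi$ unchanged, and all $h_\omega$ have the same degree $N_{kl}$.

By smooth approximation and Sard's theorem, there is a smooth map $\tilde f$ on $\Omega\times T_n$, arbitrarily close to $f_n$, that has $0$ as a regular value and no boundary zeros. Choose it so close that $(h_\omega,\tilde f)$ has the same degree as $\Psi$.

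The map $\tilde f$ has finitely many zeros $(\omega_i,t_i)$. Over a small disc around each, deform $h_\omega$ to $h_{\omega_i}$ by moving $\omega$ linearly to $\omega_i$. This creates no zero on the boundary of the product of the disc with $T_k\times T_l$. By the product formula, each disc contributes $\pm N_{kl}$. The degree of $\Psi$ is therefore a multiple of $N_{kl}$, so $N_{kl}\ne0$.

*Step 3: The endpoints interlace.* Put $F_k(t)=\kappa_kf_k(0,t)$. Consider the linear homotopy from $h_0$ to $F_k(t_k)-F_l(t_l)$. A zero other than the origin would give a triple of the second form in $\mathcal D$. Hence $F_k-F_l$ vanishes only at the origin and has degree $N_{kl}$.

Let $t_k^-<0<t_k^+$ be the points nearest to $0$ at which $|F_k|=\gamma$. On $[t_k^-,t_k^+]$, the curve $F_k$ has its endpoints on the circle of radius $\gamma$ and otherwise lies in the open disc. Endpoints of different curves are distinct.

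Deform each curve linearly to the affinely parametrized chord between its endpoints. Throughout, every point of a curve is in the open disc or equals one of its own endpoints. Thus no zero of $F_k-F_l$ appears on the boundary of $[t_k^-,t_k^+]\times[t_l^-,t_l^+]$. Since $N_{kl}\ne0$, the two chords intersect, so their endpoints interlace on the circle.

*Step 4: One gap is small.* All three pairs interlace. The six endpoints therefore occur in the cyclic order $a,b,c,a,b,c$ or its reverse. Each pair of phases bounds two of the six arcs, whose total angle is $2\pi$. By (12), some arc between phases $k$ and $l$ has angle at most $\alpha_{kl}$. Take $\omega=t_n=0$ and the parameters of its two endpoints, and apply (14). ∎

### C. The nonlinear factor-two law

**Theorem 3 (Arbitrary continuous characteristics).** *Consider the model of Section VI-A under Assumption 2. Let $\chi_\star=\sqrt{\max\{1/2,\ell_{\max}\}}$.*

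1. *Some $p\in\mathcal B\setminus\{0\}$ has $\chi(I(p))\ge\chi_\star-\delta$. Consequently, the upper limit of the loss ratio as $p\to0$ is at least*

$$\Gamma_\star=\max\{2,\ 1/(1-\ell_{\max})\}.$$

2. *Let the ratings be equal, and suppose that $\chi(I(p))<\sqrt{2/3}-\delta$ for all $p\ne0$. Let $\gamma>0$ be any value that each $|\iota_k(0,\cdot)|$ attains on both sides of $0$. Then some steady state has $\max_k|I_k|=\gamma$ and $\chi(I)\ge1/\sqrt2-\delta$.*
3. *For all ratings, there are characteristics with exactly balanced voltages under which every load has a unique steady state, with at most $\Gamma_\star$ times the minimum loss.*

*Proof.* Assumption 2 implies $I(p)\ne0$ for $p\ne0$. Put $I^\tau_k=e^{j\tau\delta_k}f_k$ for $\tau\in[0,1]$. Then $\|I^\tau\|_\ell=\|I\|_\ell$ and $\|I^\tau-I\|_\ell\le\delta\|I\|_\ell$, so

$$|\chi(I^\tau)-\chi(I)|\le\delta . \tag{15}$$

For item 1, first let $\ell_k\ge1/2$ for some $k$. A point with only $t_k\ne0$ then has $\chi^2=\ell_k=\chi_\star^2$.

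Otherwise, suppose that $\chi(I(p))<1/\sqrt2-\delta$ for all $p\ne0$. By (15), no $I^\tau(p)$ with $p\ne0$ is a multiple of $\mathbb 1$, and $f=I^0$ avoids $\mathcal D$. Thus $\Phi$ is homotopic to $\Phi_0$ through maps that vanish only at $0$. Since $\Phi$ is injective, both have degree $\pm1$. Lemma 6, with a small $\gamma$, gives a point with $\chi(f)\ge1/\sqrt2$. This contradicts (15). The statement on the upper limit follows by shrinking $\mathcal B$, because then $\delta\to0$.

For item 2, the hypothesis and (15) give $\chi(I^\tau)^2<2/3$ for $p\neq0$. The same homotopy therefore applies, and $f$ again avoids $\mathcal D$. Apply Lemma 6 at the level $\kappa_a\gamma$, and then (15).

For item 3, choose unit complex numbers $\beta_k$ with

$$\Big|\sum\nolimits_k\ell_k\beta_k^2\Big|=\max\{0,\ 2\ell_{\max}-1\}.$$

To do so, close the triangle with sides $\ell_k$ if it exists, and otherwise oppose the longest side to the other two. Choose $u\in\mathbb R^3\setminus\{0\}$ with $\sum_k\ell_k\beta_ku_k=0$. For all $p\in\mathbb R^4$, set

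$$|V_k|=1,\qquad I_k=\beta_k(t_k+ju_k\omega).$$

For $|z|=1$, the Cauchy–Schwarz inequality gives

$$\big(\operatorname{Re}(\bar zI_0)\big)^2\le\Big(\sum\nolimits_k\ell_kt_k^2\Big)\,\frac{1+\operatorname{Re}\big(\bar z^2\sum_k\ell_k\beta_k^2\big)}2\le\chi_\star^2\|I\|_\ell^2 .$$

Hence $\chi\le\chi_\star<1$, which bounds the loss ratio by $\Gamma_\star$. It also shows that the linear map $\Phi:\mathbb R^4\to\mathbb C^2$ is injective, and thus bijective. ∎

Item 2 shows that the penalty is not confined to small loads. Suppose that equally rated converters keep the voltage balanced and never triple the loss. Then they at least double it for some load at every current level reached by both halves of all three characteristics at nominal frequency.

## VII. Case study

Consider three equally rated line-to-neutral converters in the model of Section VI, with $\varphi=(0,-2\pi/3,2\pi/3)$. Let them hold $|V_k|=1$ and use equal frequency droop. Write the load as $J_k=J_+V_k+J_-\bar V_k$, so that $I_k=J_k+I_0$. Since $\bar V_k^2=V_k$,

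$$P_k=\operatorname{Re}(\bar V_kI_k)=\operatorname{Re}J_++\operatorname{Re}\big((J_-+\bar I_0)V_k\big).$$

Frequency droop equalizes the $P_k$, which forces $I_0=-\bar J_-$. The resulting current magnitudes are as follows.

| Load | Minimum-loss currents | Currents under droop | Loss ratio |
|---|---|---|---|
| Balanced | $(1,1,1)$ | $(1,1,1)$ | $1$ |
| Resistor between $b$ and $c$ | $(0,1,1)$ | $(1,2,2)/\sqrt3$ | $3/2$ |
| Negative sequence, $J_-=1$ | $(1,1,1)$ | $(0,\sqrt3,\sqrt3)$ | $2$ |

Droop control thus doubles the loss of the unbalanced part of the load. The resistor draws no neutral current, yet the converters drive $\sqrt3$ times its current through the transformer neutral. By Theorem 3, no other continuous characteristic with unique steady states has a smaller worst-case ratio.

Now let the converters be dispersed along a lossy feeder behind the transformer. A meter broadcasts the relative deviation $y$ of $|V_c-V_b|$. The feedback (8) is

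$$\hat\theta_k=\begin{cases}0&\text{on phase }a,\\ \sqrt3\,(y-v_k)&\text{on phase }b,\\ -\sqrt3\,(y-v_k)&\text{on phase }c.\end{cases}$$

Each converter needs only its phase label, its own measurements, and $y$. Under the gain condition of Lemma 5, the linearized system is exponentially stable and has $\Gamma=1$.

## VIII. Summary and outlook

For lossy networks linearized at zero power flow with $d\ge2$, admissible communication-free control of single-phase converters at least doubles the worst-case conduction loss. Exactly $d-1$ broadcast signals are needed to improve on this factor, and with sufficiently large voltage droop they remove the gap. For $d=2$ and phase-balanced ratings, an informed share $\rho$ gives the optimal factor $2/(1+\rho)$. On a single bus, the law extends with a sharp constant to all continuous characteristics with unique steady states.

Our stability results are small-signal and quasi-steady-state, and Theorem 3 concerns steady states only. The lower bounds do not cover persistent probing or controls whose steady state depends on their history. Open questions include the nonsmooth case on general networks and the optimal loss factor under prescribed voltage limits.

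## References

[1] S. S. Nudehi and D. Groß, "Grid-forming control of three-phase and single-phase converters across unbalanced transmission and distribution systems," arXiv:2211.06464, 2022.

[2] M. Lu et al., "Spontaneous phase balancing in delta-connected single-phase droop-controlled inverters," *IEEE Trans. Power Electron.*, 2022.

[3] P. Bhagwat and D. Groß, "Three-phase grid-forming droop control for unbalanced systems and fault ride through," arXiv:2307.15699, 2023.

[4] G. T. McKechnie and A. D. Domínguez-García, "Phase difference control of single-phase grid forming inverters for fault detection," in *North American Power Symposium*, 2025.

[5] M. Chandorkar, D. Divan, and R. Adapa, "Control of parallel connected inverters in standalone ac supply systems," *IEEE Trans. Ind. Appl.*, vol. 29, no. 1, pp. 136–143, 1993.

[6] F. Dörfler, J. W. Simpson-Porco, and F. Bullo, "Breaking the hierarchy: Distributed control and economic optimality in microgrids," arXiv:1401.1767, 2014.

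[7] J. W. Simpson-Porco, Q. Shafiee, F. Dörfler, J. C. Vasquez, J. M. Guerrero, and F. Bullo, "Secondary frequency and voltage control of islanded microgrids via distributed averaging," arXiv:1504.06784, 2015.

[8] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, 2019.

[9] M. Yao, I. A. Hiskens, and J. L. Mathieu, "Mitigating voltage unbalance using distributed solar photovoltaic inverters," *IEEE Trans. Power Syst.*, 2021.

[10] M. Hagiwara, R. Maeda, and H. Akagi, "Negative-sequence reactive-power control by a PWM STATCOM based on a modular multilevel cascade converter (MMCC-SDBC)," *IEEE Trans. Ind. Appl.*, 2012.

[11] K. Mount and S. Reiter, "The informational size of message spaces," *J. Econ. Theory*, 1974.

[12] R. Fenn and P. Taylor, "Introducing doodles," in *Topology of Low-Dimensional Manifolds*, Lecture Notes in Mathematics, vol. 722, Springer, 1979.

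[13] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, 2013.

[14] N. G. Lloyd, *Degree Theory*. Cambridge University Press, 1978.
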